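\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\JH}{J_{\mathrm H}}
\newcommand{\Jp}{J_{\mathrm{per}}}
\newcommand{\Je}{J_{\mathrm{ev}}}
\newcommand{\Jr}{J_{\mathrm{ratio}}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE\bf On the Largest Gain of Event-Based Sampling in LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much event-based sampling can gain over periodic sampling in continuous-time linear-quadratic-Gaussian (LQG) control.
The gain is the ratio of the two costs in excess of the analog optimum, at equal average sampling rate and with optimal holds.
For $n$-dimensional integrators it is known to lie between $1+2/n$ and $3$.
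We prove that it is at most $16$ for every time-invariant plant satisfying the standard LQG assumptions, regardless of order, poles and sampling rate, and that it exceeds $4.9$ for some stable plants.
For $k$ identical, uncoupled subsystems sharing a sampler, the supremum of the gain is $1+\Theta(1/\sqrt{k})$.
The analysis rests on a clairvoyant sampling problem, which has the same extremal gain as the causal one.
A closed-form solution also gives tight bounds for integrators measured with preview.
There, the supremum of the gain over the sampling rate lies between $4n\sum_{j\ge0}(n+4j)^{-2}$ and $\pi^2/4+2\mathcal G\approx4.30$, where $\mathcal G$ is Catalan's constant.
\end{abstract}

\section{INTRODUCTION}
The case for event-based control is often made with a single number.
For a scalar integrator driven by white noise, sampling at threshold crossings gives one third of the variance obtained by periodic sampling at the same average rate \cite{ab02}.
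The comparison has also been carried out for other first-order systems \cite{ab02} and for uncoupled second-order systems \cite{meng12}.
Since an event-based implementation takes more effort than a periodic one, it is useful to know how large this number can become.

For LQG control with output feedback, the controller structure of \cite{mir17,gm17} reduces the comparison to a linear reset system.
Using the impulse control framework of \cite{hen12}, Thelander Andr\'en, Bernhardsson, Cervin and Soltesz \cite{source} characterized the optimal trigger for this structure by a free boundary problem.
They proved that the performance ratio for $n$-dimensional integrators has the tight bounds $1+2/n$ and $3$.
For an unstable second-order plant they observed a ratio that grew with the sampling period, reaching about $3.6$ at the end of the simulated range.
This leaves open whether stronger instability, higher order or slower sampling can make the ratio arbitrarily large.

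Later work includes triggers that are guaranteed to be no worse than periodic sampling \cite{ak18}, and natural triggers that fail this test in high dimension \cite{ma23}.
A limit on what any trigger can achieve is known for the $\ell_2$ gain in discrete time \cite{ah23}.
We are not aware of a plant-independent bound on the LQG ratio at equal rates.
Equality of the rates matters here.
The periodic cost can grow exponentially with the period, so an argument that gives up a constant factor in rate may give up an unbounded factor in cost.

We show that the ratio is at most $16$ under the standard LQG assumptions.
The bound covers all triggers and holds, including those that exploit the absence of a sample.
It cannot be lowered to $4.9$, and the supremum is the same for stable plants as for all plants.
For $k$ identical, uncoupled subsystems with a common sampler, the supremum lies between $1+1/(12\sqrt k)$ and $1+15/\sqrt k$, whereas identical integrators give $1+2/k$.
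Finally, we find the exact counterpart of the tight bounds in \cite{source} for integrators with preview.

Our main tool is a sampler that knows the future noise.
Such comparisons are standard in prophet inequalities \cite{ks77} and information relaxations \cite{bss10}.
In the present problem the relaxation does not change the extremal ratio, because a plant with a delay gives a causal sampler the same knowledge.

\section{PROBLEM FORMULATION}
As in \cite{source}, the plant is
\begin{align}
\begin{cases}
\dot x=Ax+B_ww+B_uu,\\
z=C_zx+D_{zu}u,\\
y=C_yx+D_{yw}w,
\end{cases}
\label{eq:plant}
\end{align}
where $w$ is Gaussian white noise of unit intensity.
It satisfies the standard $\mathcal H_2$ assumptions of \cite[Sec.~14.5]{zhou96}, without normalization of $D_{zu}$ and $D_{yw}$.
The cost $J_z$ is the long-run average of $\E|z|^2$, and $\gamma_0$ denotes its minimum over analog controllers.

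A sampled-data controller observes $y$ and selects stopping times $0=t_0\le t_1\le\cdots$ that tend to infinity.
At time $t_i$ it sends the actuator a locally square integrable waveform, which is applied until $t_{i+1}$.
The average sampling rate is
\begin{align*}
f\coloneqq\limsup_{T\to\infty}\frac1T\,\E\Big[\sum_{i\ge0}1_{t_i\le T}\Big].
\end{align*}

\subsection{The Inter-Sample Error}
Let $F$ and $L$ be the analog LQG gains and $x_s$ the Kalman--Bucy estimate.
Let $W$ be the normalized innovation, which is a standard Wiener process.
For controllers that keep the state bounded in mean square, the usual completion of squares gives $J_z=\gamma_0+\JH$, where
\begin{align*}
\JH&\coloneqq\limsup_{T\to\infty}\frac1T\,\E\int_0^T|\eta(t)|^2dt,\\
\eta&\coloneqq(D_{zu}^\intercal D_{zu})^{\frac12}(Fx_s-u).
\end{align*}
All our results concern the excess cost $\JH$.
Solving the filter equation for $0\le t<t_{i+1}-t_i$ gives
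\begin{align}
\eta(t_i+t)&=\mu_i(t)+\int_0^tg(t-s)\,dW(t_i+s),\label{eq:eta}\\
g(t)&=-(D_{zu}^\intercal D_{zu})^{\frac12}Fe^{At}L(D_{yw}D_{yw}^\intercal)^{\frac12}.\label{eq:g}
\end{align}
The offset $\mu_i(\cdot)$ depends on the waveform and is known at time $t_i$.
The controller structure of \cite{mir17,gm17} corresponds to $\mu_i=0$.

It is convenient to allow any locally square integrable matrix function $g$ in \eqref{eq:eta}.
We call such a function a \emph{kernel}.
A \emph{scheme} is any choice of stopping times $t_i$ as above, together with locally square integrable offsets $\mu_i$ known at time $t_i$.
For each kernel, define
\begin{align*}
\xi(t)&\coloneqq\int_0^tg(t-s)\,dW(s),&\En(t)&\coloneqq\int_0^t|\xi(s)|^2ds,\\
v(t)&\coloneqq\E|\xi(t)|^2,&m(t)&\coloneqq\E[\En(t)].
\end{align*}
The function $v(t)=\int_0^t\|g(s)\|_F^2ds$ is continuous and nondecreasing.
Since $m'=v$, the function $m$ is convex.

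\subsection{The Extremal Problem}
With sampling period $h$, the best offsets are zero and the cost is $\Jp(h)=m(h)/h$.
Let $\Je(h)$ be the infimum of $\JH$ over all schemes with $f\le1/h$.
Whenever $m(h)>0$, set
\begin{align*}
\Jr(h)\coloneqq\Jp(h)/\Je(h).
\end{align*}

A kernel has \emph{multiplicity} $k$ if it is block diagonal with $k$ equal blocks.
This describes $k$ identical, uncoupled subsystems of any order, with independent noises and common sampling times.
Every kernel has multiplicity $1$.
The quantity to be estimated is
\begin{align*}
K_k\coloneqq\sup\Jr(h),
\end{align*}
with the supremum taken over all $h$ and all plants \eqref{eq:plant} whose kernel has multiplicity $k$.
In particular, $K_1$ is the supremum over all plants.

\section{A FRAMEWORK FOR BOUNDING THE PERFORMANCE RATIO}
Suppose that a sampler earns $J>0$ per unit time, pays for the error energy, and sees the whole noise path before choosing when to stop.
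Its expected profit is
\begin{align}
U(J)\coloneqq\E\Big[\sup_{t\ge0}\big(Jt-\En(t)\big)\Big].
\label{eq:U}
\end{align}
We first relate $U$ to the performance ratio.
We then compute it in a special case and bound it in general.

\subsection{The Equivalent Clairvoyant Problem}
\begin{theorem}\label{th:relax}
For every kernel, every $h>0$ and every $J>0$ with $U(J)<\infty$,
\begin{align}
\Je(h)\ge J-U(J)/h.
\label{eq:relax}
\end{align}
\end{theorem}
\begin{proof}
We first show that adding a deterministic offset $\mu$ to $\xi$ cannot increase \eqref{eq:U}.
Fix a grid $0=s_0<\dots<s_N$.
For a path $e\in L^2[0,s_N]$, put $S_j(e)=Js_j-\int_0^{s_j}|e|^2dt$.
Summing the increments of the running maximum gives
\begin{align*}
\max_{0\le j\le N}S_j=\sum_{j=1}^N\Big(\min_{i<j}(S_j-S_i)\Big)^+.
\end{align*}
For $i<j$, the difference $S_j-S_i$ is even and concave in $e$.
Each summand therefore has symmetric convex superlevel sets.

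Anderson's inequality \cite{and55,bog98} states that $\PP(\mu+\xi\in\mathcal C)\le\PP(\xi\in\mathcal C)$ when $\xi$ is centered Gaussian and $\mathcal C$ is a symmetric convex Borel set.
Apply it to these superlevel sets, integrate over the level, and sum over $j$.
Refining and extending the grid yields, by monotone convergence,
\begin{align}
\E\Big[\sup_{t\ge0}\Big(Jt-\int_0^t|\mu+\xi|^2ds\Big)\Big]\le U(J).
\label{eq:offset}
\end{align}

Now split $JT-\int_0^T|\eta|^2dt$ at the sampling times.
Given the past at $t_i$, the integral in \eqref{eq:eta} is a copy of $\xi$.
By \eqref{eq:offset}, each piece that starts at some $t_i\le T$ has conditional mean at most $U(J)$.
Hence
\begin{align*}
JT-\E\int_0^T|\eta|^2dt\le U(J)\,\E\Big[\sum_{i\ge0}1_{t_i\le T}\Big].
\end{align*}
Divide by $T$ and let $T\to\infty$.
\end{proof}

For a given plant, \eqref{eq:relax} may be conservative.
The next result shows that nothing is lost after taking the supremum over plants.

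\begin{theorem}\label{th:equiv}
Fix $K>0$ and $k\ge1$, and consider only kernels of multiplicity $k$.
The following statements are equivalent.
\begin{itemize}
\item[(a)] Some kernel has $\Jr(h)>K$ for some $h$.
\item[(b)] Some kernel and some $J>0$ satisfy
\begin{align}
U(J)>\sup_{t\ge0}\big(Jt-m(t)/K\big).
\label{eq:test}
\end{align}
\item[(c)] For some kernel and some $d>0$, there is a random time $\sigma\in[0,d]$, determined by $W$ on $[0,d]$ but not necessarily a stopping time, such that
\begin{align}
K\,\E[\En(\sigma)]<m(\E[\sigma]).
\label{eq:sigma}
\end{align}
\item[(d)] Some plant \eqref{eq:plant} with $A$ Hurwitz has $\Jr(h)>K$ for some $h$.
Moreover, a ratio above $K$ is achieved with $\mu_i=0$ and with sampling intervals that are bounded and bounded away from zero.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b).
Take $J=v(h)/K>0$.
By convexity of $m$, the supremum in \eqref{eq:test} is attained at $t=h$.
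If \eqref{eq:test} failed, then \eqref{eq:relax} would give $\Je(h)\ge m(h)/(Kh)$, contrary to (a).

(b)$\Rightarrow$(c).
Keep the same kernel, and let $\sigma$ be the first maximizer of $Jt-\En(t)$ on $[0,d]$.
As $d\to\infty$, the mean $\E[J\sigma-\En(\sigma)]$ increases to $U(J)$.
For large $d$ it exceeds the supremum in \eqref{eq:test}, and hence exceeds $J\E[\sigma]-m(\E[\sigma])/K$.

(c)$\Rightarrow$(d).
Consider the delayed kernel $g_d(t)=g(t-d)1_{t\ge d}$.
Its error energy satisfies $\En_d(d+t)=\En(t)$.
The time $\tau=d+\sigma$ is a stopping time, since its value is known at time $d$.
With $h=\E[\tau]$, inequality \eqref{eq:sigma} reads
\begin{align}
K\,\E[\En_d(\tau)]<m_d(h).
\label{eq:delayed}
\end{align}

Changing the kernel by $\varepsilon$ in $L^2[0,2d]$ changes $\xi$ by at most $\varepsilon\sqrt{2d}$ in the norm $(\E\int_0^{2d}|\cdot|^2dt)^{1/2}$.
Since $\tau\le2d$, both sides of \eqref{eq:delayed} are continuous in the kernel when $\tau$ is kept fixed.
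Polynomials multiplied by $e^{-t}$ are dense in $L^2[0,2d]$.
Approximating all $k$ blocks in the same way, we find a kernel $Ce^{At}B$ of multiplicity $k$, with $A$ Hurwitz, for which \eqref{eq:delayed} still holds.

This is the kernel of the tracking problem
\begin{align*}
\dot x=Ax+Bw,\qquad z=u-Cx,\qquad y=w.
\end{align*}
Indeed, the standard assumptions hold because $A$ is Hurwitz.
Both stabilizing Riccati solutions are zero, so $F=C$, $L=-B$ and $\gamma_0=0$.
Take $\mu_i=0$ and restart the rule $\tau\in[d,2d]$ at every sample.
The renewal-reward theorem gives $f=1/h$, and then \eqref{eq:delayed} gives $K\JH<\Jp(h)$.

The implication (d)$\Rightarrow$(a) is immediate.
\end{proof}

\begin{remark}
It follows that $K_k$ is unchanged if only stable plants are admitted.
The schemes in (d) use the controller structure of \cite{mir17,gm17}, so the lower bounds on $K_k$ below also apply to the design problem of \cite{source}.
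The construction gives no bound on the order of the plant.
\end{remark}

\subsection{A Closed-Form Solution and the Integrator with Preview}
For identical first-order systems with a nonnegative pole, \eqref{eq:U} can be evaluated exactly.

\begin{theorem}\label{th:closed}
Let $g(t)=e^{at}I_n$ with $a\ge0$.
For $j\ge0$, put $N_j=n+4j$ and
\begin{align*}
\omega_j=\frac{N_j+\sqrt{N_j^2+4a(a+n)}}{2},\qquad
\theta_j=\frac{N_j\omega_j+na}{2}.
\end{align*}
Then $U(1)=\sum_{j\ge0}1/\theta_j$.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

\begin{remark}
The proof uses eigenfunction martingales and a product over eigenvalues.
Both are familiar from Wiener--Hopf theory for additive functionals that change sign \cite{lmrw82,mcg89,hdl89}.
We give a direct argument for the case needed here.
\end{remark}

Now let $x$ be an $n$-dimensional integrator driven by white noise of intensity $R\succ0$.
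The sensor measures $x(t)$, and the actuator should track it $d$ time units later.
The error is thus $\eta(t)=Q^{\frac12}(x(t-d)-u(t))$ with $Q\succ0$.
This \emph{integrator with preview} has the form \eqref{eq:eta} with
\begin{align}
g(t)=Q^{\frac12}R^{\frac12}1_{t\ge d}.
\label{eq:preview}
\end{align}
For $d=0$ it is the reset system behind the bounds $1+2/n$ and $3$ in \cite[Thm.~5]{source}.
For $d>0$ it is not of finite order, but it can be approximated by stable plants as in Theorem~\ref{th:equiv}.
Define
\begin{align*}
\Gamma_n\coloneqq4n\sum_{j=0}^\infty\frac1{(n+4j)^2}.
\end{align*}
For example, $\Gamma_1=\pi^2/4+2\mathcal G\approx4.299$ and $\Gamma_2=\pi^2/4$, while $\Gamma_n=1+2/n+O(n^{-2})$ for large $n$.

\begin{theorem}\label{th:preview}
For the kernel \eqref{eq:preview} with $d>0$,
\begin{align*}
\Gamma\coloneqq\sup_{h>d}\Jr(h)=\lim_{h\downarrow d}\Jr(h),
\end{align*}
and $\Gamma$ does not depend on $d$.
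If $n=1$, then $\Gamma=\Gamma_1$.
If $n\ge2$, then
\begin{align}
\Gamma_n\le\Gamma<\Gamma_1.
\label{eq:tight}
\end{align}
Both bounds are tight.
We have $\Gamma=\Gamma_n$ when $RQ$ has equal eigenvalues, and $\Gamma\to\Gamma_1$ as $\lambda_{\max}(RQ)/\Tr(RQ)\to1$.
\end{theorem}
\begin{proof}
Scale $Q$ so that the eigenvalues $r_1,\dots,r_n$ of $RQ$ sum to one.
For the undelayed kernel, $|\xi|^2=\sum_ir_iW_i^2$ after a rotation of $W$, and $m(t)=t^2/2$.
Put $S_i(t)=t-\int_0^tW_i^2ds$ and
\begin{align*}
\Gamma(r)\coloneqq2\,\E\Big[\sup_{t\ge0}\sum_ir_iS_i(t)\Big].
\end{align*}
Brownian scaling gives $U(J)=J^2\Gamma(r)/2$ for this kernel.

The function $\Gamma(r)$ is convex and symmetric on the simplex.
By Theorem~\ref{th:closed} with $a=0$ and scaling, it equals $\Gamma_n$ at the center and $\Gamma_1$ at the vertices.
Hence $\Gamma_n\le\Gamma(r)\le\Gamma_1$.
Fatou's lemma then shows that $\Gamma(r)\to\Gamma_1$ as $r$ approaches a vertex.

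Each $S_i$ tends to $-\infty$ almost surely, and all $r_i$ are positive.
The equality $\Gamma(r)=\Gamma_1$ would therefore force the $S_i$ to have a common maximizer $t>0$ almost surely.
At that time $W(t)\in\{-1,1\}^n$.
This is impossible for $n\ge2$, since $W$ then almost surely avoids this finite set.

It remains to identify $\Gamma$ with $\Gamma(r)$.
The delayed kernel has $U(J)=Jd+J^2\Gamma(r)/2$ and $m(h)=(h-d)^2/2$.
Taking $J=(h-d)/\Gamma(r)$ in \eqref{eq:relax} gives $\Jr(h)\le\Gamma(r)$.

Conversely, let $0<K<\Gamma(r)$.
The undelayed kernel satisfies \eqref{eq:test} with $J=1$, since the right-hand side is $K/2$.
As in Theorem~\ref{th:equiv}, some $\sigma\le D$, determined by $W$ on $[0,D]$, satisfies \eqref{eq:sigma}.
Rescaling time by $\alpha=(h-d)/\E[\sigma]$ multiplies both sides of \eqref{eq:sigma} by $\alpha^2$.
It produces a time $\sigma_\alpha$ with mean $h-d$, determined by $W$ on $[0,\alpha D]$.
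For $h$ close to $d$ we have $\alpha D\le d$, so $d+\sigma_\alpha$ is a stopping time.
Using it as the sampling interval gives $\Jr(h)>K$.
\end{proof}

\subsection{A Bound for the General Case}
Our main result limits the ratio for every kernel.

\begin{theorem}\label{th:main}
For every kernel of multiplicity $k$ and every $h>0$,
\begin{align}
\Jp(h)\le\Big(1+\frac{15}{\sqrt k}\Big)\Je(h).
\label{eq:main}
\end{align}
In particular, every plant \eqref{eq:plant} satisfies
\begin{align*}
\frac{m(h)}{16h}\le\Je(h)\le\frac{m(h)}{h}.
\end{align*}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

Since $m(h)=\int_0^h(h-t)\|g(t)\|_F^2dt$, one integral locates the whole optimal trade-off curve within a fixed factor.
No free boundary problem has to be solved.

The proof studies $-\log\E[e^{-\theta\En(t)}]$.
Time invariance makes this function convex in $t$, so a single tangent bounds it at all times.
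We choose $\theta$ so that the tangent has a prescribed height and normalized slope.
This removes the time scales of the plant from the estimate.

\begin{remark}
Some assumption on the noise distribution is necessary.
If an integrator is driven by a compound Poisson process, sampling at the jumps gives zero error at a finite rate.
\end{remark}

\section{EXAMPLES}
Two examples limit how far Theorem~\ref{th:main} can be improved.
Together with that theorem they prove the following result.

\begin{theorem}\label{th:summary}
We have $4.9<K_1\le16$ and, for every $k\ge1$,
\begin{align*}
1+\frac1{12\sqrt k}<K_k\le1+\frac{15}{\sqrt k}.
\end{align*}
\end{theorem}

\subsection{Exponential Example}
Take $n=1$ and $a=1/2$ in Theorem~\ref{th:closed}.
Then $\theta_0=1$.
Also $\omega_j\le N_j+3/(4N_j)$, so that $2\theta_j\le N_j^2+5/4$.
For $j\ge3$ this is at most $(N_j-1)(N_j+3)$, and the resulting tail sum telescopes.
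Thus
\begin{align*}
U(1)\ge1+\frac8{105}+\frac8{329}+\frac1{24}>1.142.
\end{align*}
On the other hand, $m(t)=e^t-1-t$, which gives
\begin{align*}
\sup_{t\ge0}\Big(t-\frac{m(t)}K\Big)=\Big(1+\frac1K\Big)\log(1+K)-1.
\end{align*}
For $K=4.9$ this is less than $1.138$.
Hence \eqref{eq:test} holds, and Theorem~\ref{th:equiv} provides a stable plant with ratio above $4.9$.

\subsection{Moving Window Example}
Take $g(t)=1_{t\le1}I_k$.
For $t\ge1$ we have $\xi(t)=W(t)-W(t-1)$ and $m(t)=k(t-\frac12)$.
The variable $Z=k-(\En(2)-\En(1))$ has mean zero and variance
\begin{align*}
2k\int_1^2\!\!\int_1^2(1-|t-s|)^2\,ds\,dt=k.
\end{align*}
It is a weighted sum of independent centered $\chi_1^2$ variables, so $\E[Z^4]\le15k^2$.
H\"older's inequality gives
\begin{align*}
\E[Z^+]=\frac{\E|Z|}2\ge\frac{(\E[Z^2])^{3/2}}{2(\E[Z^4])^{1/2}}\ge\sqrt{\frac k{60}}.
\end{align*}
Let $\sigma=2$ if $Z>0$, and $\sigma=1$ otherwise.
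Since $m$ is affine on $[1,2]$,
\begin{align*}
\E[\En(\sigma)]=m(\E[\sigma])-\E[Z^+]\le3k/2.
\end{align*}
It follows that
\begin{align*}
\frac{m(\E[\sigma])}{\E[\En(\sigma)]}\ge1+\frac{2}{3\sqrt{60k}}>1+\frac1{12\sqrt k}.
\end{align*}
The implication (c)$\Rightarrow$(d) of Theorem~\ref{th:equiv} completes the proof of Theorem~\ref{th:summary}.

\section{CONCLUSION AND FUTURE WORK}
In continuous-time LQG control of time-invariant plants, event-based sampling improves on optimal periodic control at the same rate by at most a universal factor.
This factor is larger than the integrator value $3$, and stable plants come arbitrarily close to it.
For $k$ identical, uncoupled subsystems with a common sampler, the largest relative improvement has order $1/\sqrt k$.
For integrators with preview, the supremum of the ratio over the sampling rate obeys the tight bounds \eqref{eq:tight}.

We have not determined $K_1$ beyond the interval $(4.9,16]$.
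By Theorem~\ref{th:equiv}, finding it is an extremal problem for the supremum \eqref{eq:U}, with no causality constraint.
It also remains to find how the largest ratio depends on the order of the plant.

\section*{Appendix}
\subsection*{Proof of Theorem \ref{th:closed}}
Here $d\xi=a\xi\,dt+dW$ and $\xi(0)=0$.
Put $S(t)=t-\En(t)$.
Then $S(t)\to-\infty$ in probability.
For $a=0$ this follows by scaling, and for $a>0$ from the almost sure convergence of $e^{-at}\xi(t)$ to a nonzero limit.

Let $\zeta(r)=r^{n-1}e^{ar^2}$.
For $s\in\mathbb C$, let $\varphi_s$ be the regular solution of
\begin{align}
(\zeta\varphi_s')'+2s(1-r^2)\zeta\varphi_s=0
\label{eq:ode}
\end{align}
with $\varphi_s(0)=1$ and $\varphi_s'(0)=0$.
By It\^o's formula, $e^{sS(t)}\varphi_s(|\xi(t)|)$ is a local martingale.
Using $\omega_j^2=a^2+2\theta_j$, substitution in \eqref{eq:ode} shows that
\begin{align*}
\varphi_{\theta_j}(r)=e^{-(a+\omega_j)r^2/2}\,\mathcal L_j(\omega_jr^2).
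\end{align*}
Here $\mathcal L_j$ is the Laguerre polynomial of degree $j$, defined by $x\mathcal L_j''+(\frac n2-x)\mathcal L_j'+j\mathcal L_j=0$ and $\mathcal L_j(0)=1$.
In particular, $\varphi_{\theta_j}$ is bounded and has at most $j$ positive zeros.

\emph{Step 1: An entire function that vanishes at each $\theta_j$.}
For $b>0$, let $T_b$ be the first time that $S$ reaches $b$.
For $s=\theta_j$, the local martingale is bounded up to $T_b$.
Optional stopping and $S(t)\to-\infty$ give
\begin{align}
\E\big[\varphi_{\theta_j}(|\xi(T_b)|)\,1_{T_b<\infty}\big]=e^{-\theta_jb}.
\label{eq:stop}
\end{align}
Define the measure
\begin{align*}
\nu(\cdot)\coloneqq\int_0^\infty\PP\big(T_b<\infty,\ |\xi(T_b)|\in\cdot\,\big)\,db.
\end{align*}
Its total mass is $\E[\sup_t S(t)]=U(1)$.
The paths of $S$ are $\mathcal C^1$, and $S'(T_b)=1-|\xi(T_b)|^2\ge0$.
By Sard's lemma, equality holds only for a null set of levels $b$.
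Thus $\nu$ is carried by $[0,1)$.

Integrating \eqref{eq:stop} for $j=0$ shows that $\nu$ is finite, since $\varphi_{\theta_0}$ is positive on $[0,1]$.
We may then integrate for every $j$ to obtain $\int\varphi_{\theta_j}d\nu=1/\theta_j$.
Therefore
\begin{align*}
\Phi(s)\coloneqq1-s\int\varphi_s(r)\,\nu(dr)
\end{align*}
vanishes at every $\theta_j$.
Since $\zeta$ is nondecreasing, Picard iteration in \eqref{eq:ode} shows that $\varphi_s(r)$ is entire in $s$, with $|\varphi_s(r)|\le\cosh\sqrt{2|s|}$ for $r\le1$.
Hence $\Phi$ is entire of order at most $1/2$, with $\Phi(0)=1$ and $\Phi'(0)=-U(1)$.
It now suffices to prove that $\Phi$ equals
\begin{align*}
\Pi(s)\coloneqq\prod_{j\ge0}(1-s/\theta_j).
\end{align*}

\emph{Step 2: Comparison of eigenvalues.}
Fix $0<r\le1$.
The weight in \eqref{eq:ode} is positive on $(0,r)$.
By Sturm--Liouville theory, the zeros of $s\mapsto\varphi_s(r)$ are simple and are the Dirichlet eigenvalues $0<\lambda_0<\lambda_1<\cdots$.
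The eigenfunction $\varphi_{\lambda_j}$ has $j+1$ nodal intervals in $(0,r)$.
If $\theta_j>\lambda_j$, Sturm comparison would place a zero of $\varphi_{\theta_j}$ in each of them, which is too many.
Thus $\lambda_j\ge\theta_j$.

Hadamard's theorem gives $\varphi_s(r)=\prod_j(1-s/\lambda_j)$.
Comparing factors, we obtain
\begin{align}
|\varphi_s(r)|\le|\Pi(s)|,\qquad \operatorname{Re}s\le0,\quad0\le r\le1.
\label{eq:compare}
\end{align}

\emph{Step 3: The quotient is constant.}
The function $\Theta=\Phi/\Pi$ is entire of order at most $1/2$.
By \eqref{eq:compare}, $|\Theta(s)|\le1+U(1)|s|$ for $\operatorname{Re}s\le0$.
The Phragm\'en--Lindel\"of principle then bounds $\Theta(s)/(1+s)$ in the right half-plane.
Hence $\Theta$ is a polynomial of degree at most one.

For $s<0$ and $r<1$, start $\xi$ at radius $r$ and stop the martingale at the exit time $T$ from the unit ball.
Together with \eqref{eq:compare}, this gives
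\begin{align*}
0<\frac{\varphi_s(r)}{\Pi(s)}\le\frac{\varphi_s(r)}{\varphi_s(1)}=\E_r\big[e^{sS(T)}\big].
\end{align*}
Since $S(T)>0$, the right-hand side is at most one and tends to zero as $s\to-\infty$.
Dominated convergence gives $\Theta(s)=o(|s|)$ along the negative axis.
Thus $\Theta\equiv\Theta(0)=1$, and $U(1)=-\Pi'(0)=\sum_j1/\theta_j$.

\subsection*{Proof of Theorem \ref{th:main}}
Let $\delta=1/\sqrt k$ and $K=1+15\delta$.
We may assume that $m(h)>0$.
Both costs are quadratic under scaling of $g$, so we may also assume that $v(h)=K$.
We will find a time $t_*>0$ such that
\begin{align}
U(1)\le t_*-m(t_*)/K.
\label{eq:goal}
\end{align}
The concave function $t-m(t)/K$ is maximal at $h$.
Hence \eqref{eq:goal} implies $U(1)\le h-m(h)/K$, and \eqref{eq:relax} with $J=1$ gives \eqref{eq:main}.

Let $Y$ be distributed as $\chi_k^2/k$, and put $\kappa(p)=\E[(1-pY)^+]$.
This function is convex and nonincreasing, with $\kappa(0)=1$.
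We use the constants
\begin{align*}
q&=1+2\delta,&c&=0.8/\delta,\\
b&=\tfrac k2\big(e^{2c/k}-1\big),&\Lambda&=\log\Big(1+\frac{\kappa(q)}{q-1}\Big).
\end{align*}
Step 5 verifies, independently of the other steps, that
\begin{align}
c/q-\Lambda\ge b/K.
\label{eq:num}
\end{align}

\emph{Step 1: A convex exponent.}
For $\theta>0$, let
\begin{align*}
\ell(t)\coloneqq-\log\E\big[e^{-\theta\En(t)}\big].
\end{align*}
Let $\PP_t$ be the probability measure with density $e^{\ell(t)-\theta\En(t)}$, and let $p(t)$ be the mean of $|\xi(t)|^2$ under $\PP_t$.
The process $\xi$ is continuous in mean square.
Thus $\ell$ and $p$ are jointly continuous in $(t,\theta)$, and Fubini's theorem gives $\ell'=\theta p$.
Since $\En(t)$ is a nonnegative quadratic form in $W$, the process $W$ remains centered Gaussian under $\PP_t$.

We claim that $p$ is nondecreasing.
Fix $t'>0$ and write $\xi(t'+s)=\mu(s)+\tilde\xi(s)$.
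Here $\mu$ is determined by $W$ on $[0,t']$, and $\tilde\xi$ is the copy of $\xi$ driven by the later increments.
Under $\PP_{t'+t}$, condition on $W$ on $[0,t']$.
Relative to Wiener measure, the later increments then have density proportional to
\begin{align*}
\exp\Big(-\theta\int_0^t|\tilde\xi|^2ds-2\theta\int_0^t\mu^\intercal\tilde\xi\,ds\Big).
\end{align*}
This is the Gaussian law $\PP_t$ tilted by a linear functional, which changes its mean but not its covariance.
The conditional covariance of $\xi(t'+t)$ therefore has trace $p(t)$.
Hence $p(t'+t)\ge p(t)$, and $\ell$ is convex.

\emph{Step 2: Two Gaussian estimates.}
By the Karhunen--Lo\`eve expansion, $\En(t)=\sum_j\lambda_jY_j$, where the $Y_j$ are independent copies of $Y$, $\lambda_j\ge0$ and $\sum_j\lambda_j=m(t)$.
Thus $\ell(t)=\frac k2\sum_j\log(1+2\theta\lambda_j/k)$, and
\begin{align}
\frac k2\log\Big(1+\frac{2\theta m(t)}k\Big)\le\ell(t)\le\theta m(t).
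\label{eq:ellm}
\end{align}
Under $\PP_t$, the $k$ blocks of $\xi(t)$ are independent centered Gaussian vectors with a common law.
Hence $|\xi(t)|^2$ is distributed as $p(t)$ times a convex combination of copies of $Y$.
By convexity of $x\mapsto(1-x)^+$,
\begin{align}
\E\big[(1-|\xi(t)|^2)^+e^{-\theta\En(t)}\big]\le e^{-\ell(t)}\kappa(p(t)).
\label{eq:kappa}
\end{align}

\emph{Step 3: Choice of $\theta$.}
The convex function $\ell$ starts at zero and, by \eqref{eq:ellm}, tends to infinity.
It is strictly increasing wherever it is positive.
The equation $\ell(t)=c$ therefore has a unique solution $t_\theta$, which is continuous in $\theta$.
By \eqref{eq:ellm},
\begin{align}
c\le\theta m(t_\theta)\le b.
\label{eq:cb}
\end{align}

As $\theta\to\infty$ we get $m(t_\theta)\to0$.
This implies $v(t_\theta)\to0$, because $v=m'$ is continuous and nondecreasing with $v(0)=0$.
Hence $p(t_\theta)\le e^cv(t_\theta)\to0$.

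As $\theta\to0$ we get $t_\theta\to\infty$.
Convexity of $\ell$ and \eqref{eq:cb} give
\begin{align*}
p(t_\theta)\ge\frac c{\theta t_\theta}\ge\frac cb\,\frac{m(t_\theta)}{t_\theta}.
\end{align*}
The lower limit of the right-hand side is at least $cv(h)/b=cK/b$, which exceeds $q$ by \eqref{eq:num}.

By continuity, we can now fix $\theta$ and $t_*=t_\theta$ such that
\begin{align*}
\ell(t_*)=c,\qquad p(t_*)=q.
\end{align*}

\emph{Step 4: Estimate of the supremum.}
Extend $\xi$, $\En$, $\ell$ and $p$ by zero to $t<0$, and let $M=\sup_t(t-\En(t))$.
Bounding $e^{\theta(t-\En(t))}$ by the integral of the positive part of its derivative gives
\begin{align*}
e^{\theta M}\le\theta\int_{-\infty}^\infty(1-|\xi(t)|^2)^+e^{\theta(t-\En(t))}dt.
\end{align*}
Put $\psi(s)=\ell(t_*+s/\theta)$.
By \eqref{eq:kappa},
\begin{align}
\E\big[e^{\theta(M-t_*)}\big]\le\int_{-\infty}^\infty e^{s-\psi(s)}\kappa(\psi'(s))\,ds.
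\label{eq:rice}
\end{align}
The function $\psi$ is nonnegative and convex, with $\psi(0)=c$ and $\psi'(0)=q$.
Therefore $\psi(s)\ge(c+qs)^+$.

For $s\ge0$ we have $\kappa(\psi')\le\kappa(q)$.
This half-line contributes at most $\kappa(q)e^{-c}/(q-1)$ to \eqref{eq:rice}.

For $s\le0$ we have $0\le\psi'\le q$.
With $\beta=(1-\kappa(q))/q\in(0,1)$, convexity of $\kappa$ gives
\begin{align*}
\kappa(\psi')\le1-\beta\psi'=(1-\beta)+\beta(1-\psi').
\end{align*}
The two resulting integrals satisfy
\begin{align*}
\int_{-\infty}^0e^{s-\psi}ds&\le\int_{-\infty}^0e^{s-(c+qs)^+}ds\\
&=\frac{qe^{-c/q}-e^{-c}}{q-1},\\
\int_{-\infty}^0(1-\psi')e^{s-\psi}ds&=e^{-c}.
\end{align*}

When the three contributions are added, the terms in $e^{-c}$ cancel, because $\beta q=1-\kappa(q)$.
What remains is
\begin{align*}
\E\big[e^{\theta(M-t_*)}\big]\le\frac{(1-\beta)q}{q-1}e^{-c/q}=e^{\Lambda-c/q}.
\end{align*}
Jensen's inequality, \eqref{eq:num} and \eqref{eq:cb} now yield
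\begin{align*}
U(1)\le t_*-\frac{c/q-\Lambda}\theta\le t_*-\frac b{K\theta}\le t_*-\frac{m(t_*)}K,
\end{align*}
which is \eqref{eq:goal}.

\emph{Step 5: Verification of \eqref{eq:num}.}
For $k=1$ we have $q=3$, $c=0.8$ and $b<1.977$.
Bounding the normal density by its maximum gives $\kappa(3)\le4/(3\sqrt{6\pi})<0.3072$, so $\Lambda<0.1429$.
Hence $c/q-\Lambda>0.1237>b/16$.

For $k\ge2$ we have $\delta\le1/\sqrt2$.
The inequality $x^+\le\delta e^{x/\delta-1}$ gives
\begin{align*}
\kappa(q)\le\delta e^{1/\delta-1}(1+2\delta+4\delta^2)^{-1/(2\delta^2)}\le\delta/e,
\end{align*}
where the last step uses $e^x\le1+x+x^2$ on $[0,\sqrt2]$.
Thus $\Lambda\le1/(2e)<0.2$, and $q\Lambda/c\le\delta(1+2\delta)/4<1$.
It follows that
\begin{align*}
\frac b{c/q-\Lambda}\le\Psi(\delta)\coloneqq\frac{e^{1.6\delta}-1}{1.6\delta}\cdot\frac{1+2\delta}{1-\delta(1+2\delta)/4}.
\end{align*}
On $[0,1/\sqrt2]$, the function $\Psi$ is given by a power series with nonnegative coefficients, so it is convex.
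Since $\Psi(0)=1$ and $\Psi(1/\sqrt2)<8<1+15/\sqrt2$, we conclude that $\Psi(\delta)\le1+15\delta=K$.

\end{document}
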